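# Approximating Partition Functions without Estimating Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Cornelissen and Hamoudi that a quantum computer can approximate a Gibbs partition function with a number of walk steps *sublinear* in the logarithm of the size of the state space. The proof works in their model and lowers the exponent from $3/4$ to $1/2$. It rests on an explicit bounded function of a few Gibbs samples whose mean is, up to a negligible error, half of an *imaginary power* of a ratio of partition functions. One Grover iteration turns this mean into a phase, and the phases multiply along the cooling schedule. No amplitude estimation, mean estimation or singular value transformation is needed, and the schedule is constructed from scratch.

## 1 Introduction

A Hamiltonian $H:\Omega\to\{0,\dots,n\}$ on a finite set defines, at each inverse temperature $\beta\ge0$, a *partition function*, a *Gibbs distribution* and a *Gibbs state*,
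$$Z(\beta)=\sum_{x\in\Omega}e^{-\beta H(x)},\qquad \pi_\beta(x)=\frac{e^{-\beta H(x)}}{Z(\beta)},\qquad |\pi_\beta\rangle=\sum_{x\in\Omega}\sqrt{\pi_\beta(x)}\,|x\rangle .$$
The value $Z(0)=|\Omega|$ is known, while $Z(\infty)$ counts the configurations of energy zero, such as the proper colorings of a graph. The task is to approximate $Z(\infty)$ with relative error $\varepsilon$, given Markov chains of spectral gap at least $\delta$ for the distributions $\pi_\beta$.

Simulated annealing chooses a *cooling schedule* $0=\beta_0<\dots<\beta_\ell$ and multiplies estimates of the ratios $Z(\beta_{j+1})/Z(\beta_j)$. Štefankovič, Vempala and Vigoda [SVV09] showed that $\ell\approx\sqrt{\log|\Omega|}$ temperatures suffice. A quantum walk reflects through a Gibbs state in about $1/\sqrt\delta$ steps [Sze04, MNRS11], and the algorithms of [HW20, AHN+22] use about $\ell^2/\varepsilon$ such reflections. Cornelissen and Hamoudi [CH23] reduced this number to $\ell^{3/2}/\varepsilon$. For this they built, in succession, nearly unbiased and nondestructive estimators for phases, amplitudes and means.

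The closest work to ours is that of Zhang [Zha26] on volume estimation. He adds the logarithms of the ratios in a single phase register, using about $\ell/\varepsilon$ reflections. Each stage combines a pilot estimate of the ratio, bridge sampling, a block-encoded logarithm obtained by quantum singular value transformation (QSVT), and Hamiltonian simulation. Each stage also consumes Gibbs states. Carrying these along the schedule takes about $\ell^2$ further reflections, so sublinearity requires an additional nondestructive procedure.

### 1.1 Contributions

We prove the following result in Sections 2 and 3. The notation $\widetilde O$ hides factors polylogarithmic in its argument.

**Theorem 5** (Informal). *One can estimate $Z(\infty)$ with relative error $\varepsilon$ in $\widetilde O\big(\sqrt{\log|\Omega|\log n}\,(1/\varepsilon+\log n)/\sqrt\delta\big)$ quantum walk steps.*

This implies the main theorem of [CH23], whose bound is
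$$\widetilde O\Big(\big(\log^{3/4}|\Omega|\,\log^{3/4}(n)/\varepsilon+\sqrt{\log|\Omega|}\,\log^{3/2}n\big)/\sqrt\delta\Big).$$
We quote only two facts about quantum algorithms: the reflection provided by a quantum walk, and the accuracy of a measurement in the Fourier basis (Appendix A).

| | Reflections | Tools used for each ratio |
|---|---|---|
| [HW20, AHN+22] | $\ell^2/\varepsilon$ | Nondestructive amplitude estimation, mean estimation |
| [CH23] | $\ell^{3/2}/\varepsilon$ | Unbiased phase, amplitude and mean estimation, median estimation |
| [Zha26], counting consumed states | $\ell/\varepsilon+\ell^2$ | Pilot estimate, bridge sampling, QSVT, Hamiltonian simulation |
| **This work** | $\ell/\varepsilon$ | Bridge sampling, the binomial series, Grover iterations |

*Table 1: Cost for a schedule of length $\ell$, without logarithmic factors.*

Appendix B is independent of the main proof. It shows that the schedule can also be removed if the walk accepts a superposition of temperatures.

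### 1.2 Proof overview

**Encoding a ratio into a phase (Section 2).** Suppose that a classical statistic $W$ of Gibbs samples has $|W|\le1$ and mean $\zeta/2$, where $|\zeta|=1$. Then one Grover iteration multiplies the corresponding Gibbs states by $\zeta$ and leaves them otherwise intact. We write down such a statistic for $\zeta=(Z(a)/Z(b))^{i\alpha}$. Bennett's identity [Ben76] expresses the ratio through two probabilities, and the binomial series gives their imaginary powers. The identity involves an energy threshold, for which we take a sample median. Every reasonable threshold gives the same mean, so the median never has to be measured.

**Estimating the partition function (Section 3).** We cool a logarithmic number of Gibbs states, choosing each temperature by binary search. The phases collect in one register, where they telescope. We measure that register once, at the end.

**Origin of the ideas.** The shared phase register, its combination with Bennett's identity, and the resulting $\ell/\varepsilon$ scaling are due to Zhang [Zha26]. Our series is a form of inverse binomial sampling [DeG59], which [WSS26] applies to logarithms in a related quantum setting. Amplification from amplitude $1/2$ is used as in [BCC+15]. Section 3.1 reproves known facts on alternating measurements [MW05, CH23] and cooling schedules [SVV09, HW20, AHN+22]. To our knowledge, the statistic of Proposition 1 and its use as a phase gate are new.

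**Model and notation.** As in [CH23], the algorithm can prepare the uniform state $|\pi_0\rangle$, evaluate $H$ coherently, and run the controlled quantum walk at any classically chosen $\beta$. Only walk steps are counted. A *reflection* means one controlled use of $R_\beta=2|\pi_\beta\rangle\langle\pi_\beta|-I$. We treat reflections as exact until the end of the proof of Theorem 5. We take $n,|\Omega|\ge2$ and write
$$q=\ln|\Omega|,\qquad F(a,b)=\langle\pi_a|\pi_b\rangle^2=\frac{Z\big(\frac{a+b}2\big)^2}{Z(a)Z(b)} .$$

## 2 Encoding a ratio into a phase

In this section we fix two inverse temperatures $a\le b$, an exponent $\alpha\in[0,1/2]$ and an odd integer $k$.

### 2.1 Imaginary powers from classical samples

Let $w_j=\prod_{m=1}^j(1-i\alpha/m)$, so that $|w_j|^2\le e^{\alpha^2\pi^2/6}<2$. These are the Taylor coefficients of $(1-z)^{i\alpha-1}$. Taking $z=1-p$ gives
$$p^{i\alpha}=\sum_{j\ge0}w_j\,(1-p)^j\,p\qquad(0<p\le1).$$
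For $u_1,\dots,u_k\in[0,1]$, define
$$G(u_1,\dots,u_k)=\sum_{j=0}^{k-1}w_j\,(1-u_1)\cdots(1-u_j)\,u_{j+1}.$$
The weights multiplying the $w_j$ are nonnegative and sum to $1-\prod_m(1-u_m)\le1$, so $|G|\le\sqrt2$. If the $u_m$ are independent with mean $p>0$, then $\mathbb E[G]$ is the sum of the first $k$ terms of the series. Hence
$$\big|\mathbb E[G]-p^{i\alpha}\big|\le\sqrt2\,(1-p)^k. \tag{1}$$

> **Algorithm 1.** The statistic $W(x,x',x'')$, for $x,x',x''\in\Omega^k$.
>
> 1. Let $h$ be the median of $H(x_1),\dots,H(x_k)$.
> 2. Define the functions $u=\min\{1,e^{-(b-a)(H-h)}\}$ and $v=\min\{1,e^{(b-a)(H-h)}\}$ on $\Omega$.
> 3. Output $W=\frac12\,e^{i\alpha(b-a)h}\cdot\overline{G(u(x'_1),\dots,u(x'_k))}\cdot G(v(x''_1),\dots,v(x''_k))$.

**Proposition 1** (Imaginary power of a ratio). *We always have $|W|\le1$. Suppose that $F(a,b)\ge0.96$, and draw the entries of $x,x'$ from $\pi_a$ and those of $x''$ from $\pi_b$, all independently. Then*
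$$\Big|\mathbb E[W]-\tfrac12\big(Z(a)/Z(b)\big)^{i\alpha}\Big|\le5e^{-k/50}.$$

*Proof.* The first claim follows from $|G|\le\sqrt2$. For a fixed $h$, let $p_a=\mathbb E_{\pi_a}[u]$ and $p_b=\mathbb E_{\pi_b}[v]$. Summing the equality $e^{-aH}u=e^{(b-a)h}e^{-bH}v$ over $\Omega$ gives Bennett's identity
$$\frac{Z(a)}{Z(b)}=e^{(b-a)h}\,\frac{p_b}{p_a}. \tag{2}$$

Call $h$ *good* if $\pi_a(H\le h)\ge0.4$ and $\pi_a(H\ge h)\ge0.4$. If the median violates the first condition, then at least half of $x_1,\dots,x_k$ lie in the largest set of the form $\{H\le c\}$ that has probability below $0.4$. By Hoeffding's inequality this happens with probability at most $e^{-k/50}$. The second condition is symmetric.

Now fix a good $h$. The trace distance between $|\pi_a\rangle$ and $|\pi_b\rangle$ is $\sqrt{1-F(a,b)}\le0.2$, so $\pi_a$ and $\pi_b$ differ by at most $0.2$ on every event. Thus
$$p_a\ge\pi_a(H\le h)\ge0.4,\qquad p_b\ge\pi_b(H\ge h)\ge0.2 .$$
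Given $h$, the two factors $G$ are independent. By (1) and (2), $\mathbb E[W\mid h]$ is within $2\cdot0.8^k$ of $\frac12(Z(a)/Z(b))^{i\alpha}$. The values of $h$ that are not good add at most $\frac32\cdot2e^{-k/50}$ to the error. ∎

### 2.2 Nondestructive phase gate

Let $|\chi\rangle=|\pi_a\rangle^{\otimes2k}|\pi_b\rangle^{\otimes k}|0\rangle$ and $R=2|\chi\rangle\langle\chi|-I$. Let $A$ be the unitary that, controlled on $|x,x',x''\rangle$, applies
$$\begin{pmatrix}W&-\sqrt{1-|W|^2}\\ \sqrt{1-|W|^2}&\overline W\end{pmatrix}$$
to the last qubit. Our gate is $U_\alpha=-ARA^\dagger RA$.

**Proposition 2** (Phase gate). *If $F(a,b)\ge0.96$, then*
$$\big\|U_\alpha|\chi\rangle-(Z(a)/Z(b))^{i\alpha}|\chi\rangle\big\|\le40e^{-k/50}.$$
*The gate uses $12k$ reflections, even when $\alpha$ is read from a quantum register.*

*Proof.* Let $z=\langle\chi|A|\chi\rangle=\mathbb E[W]$. We have $RA|\chi\rangle=2z|\chi\rangle-A|\chi\rangle$, and $ARA^\dagger$ is the reflection through $A|\chi\rangle$. Therefore
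$$U_\alpha|\chi\rangle=2z\,|\chi\rangle+(1-4|z|^2)\,A|\chi\rangle .$$
By Proposition 1, $2z$ is within $10e^{-k/50}$ of $(Z(a)/Z(b))^{i\alpha}$, which has modulus one. Since $|z|\le1$, it follows that $\big|1-4|z|^2\big|\le30e^{-k/50}$. This proves the bound.

A controlled $R_\beta$ between two Hadamard gates records in a flag qubit whether a register is in the state $|\pi_\beta\rangle$. We implement $R$ by computing the $3k$ flags, applying a sign that depends on them and on the last qubit, and uncomputing. This takes $6k$ reflections. Only $A$ depends on $\alpha$, and it uses no reflection. ∎

## 3 Partition function estimation

### 3.1 Cooling schedule

Measuring the flag above asks whether the state is $|\pi_\beta\rangle$, at the cost of one reflection. This measurement suffices both to find a schedule and to follow it.

**Lemma 3** (Alternating measurements). *Given one copy of $|\pi_a\rangle$, we can do either of the following.*

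1. *Flip a coin that shows "yes" with probability $F(a,b)$ and recover $|\pi_a\rangle$, using at most $4$ reflections in expectation.*
2. *Move the copy to $|\pi_b\rangle$, using at most $1+1/F(a,b)$ reflections in expectation.*

*Proof.* Ask alternately whether the state is $|\pi_b\rangle$ and whether it is $|\pi_a\rangle$. Write $F=F(a,b)>0$. If $F=1$, every answer is "yes". Otherwise the state stays in the plane spanned by the two vectors. Each answer repeats the previous one with probability $F$, independently of the past, where the initial state counts as "yes". Two successive answers to the *same* question therefore differ with probability $r=2F(1-F)$.

For the coin, report the first answer and stop at the first "yes" for $|\pi_a\rangle$. This takes $2+r\cdot2/r=4$ measurements on average. For the move, stop at the first "yes" for $|\pi_b\rangle$. This takes $1+(1-F)\cdot2/r=1+1/F$ measurements on average. ∎

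To *test* $b$ from $a$, flip this coin $k$ times and accept if at least $0.97k$ flips show "yes". The test *errs* if it accepts while $F(a,b)<0.96$, or rejects while $F(a,b)>0.98$. By Hoeffding's inequality, it errs with probability at most $e^{-k/5000}$.

We stop cooling at $B=\lceil q+\ln(100/\varepsilon)\rceil$. Since nonzero energies are at least $1$,
$$0\le Z(B)-Z(\infty)\le|\Omega|e^{-B}\le\varepsilon/100. \tag{3}$$
All inverse temperatures used below are multiples of $g=1/(100n)$.

> **Algorithm 2.** Next inverse temperature, $\mathsf{Next}(a)$.
>
> 1. Test $B$ from $a$. If the test accepts, output $B$.
> 2. Otherwise run a binary search over the multiples of $g$ in $[a,B]$, testing each candidate from $a$. Keep the lower end accepted ($a$ counts as accepted) and the upper end rejected. When the ends are $b$ and $b+g$, output $b$.

Each call makes at most $D=1+\lceil\log_2(100nB)\rceil$ tests.

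**Lemma 4** (Short schedule). *Suppose that $Z(\infty)\ge1$. Starting from $a=0$, replace $a$ by $\mathsf{Next}(a)$ until $a=B$ or some test errs. Every call without an error returns a value $b$ with $F(a,b)\ge0.96$, and the number of calls is at most*
$$\ell=2+\big\lfloor10\sqrt{q\ln(101n)}\big\rfloor .$$

*Proof.* The first claim holds because $b$ was accepted. For the second, let $f=\ln Z$ and $\mu(\beta)=-f'(\beta)=\mathbb E_{\pi_\beta}[H]\in[0,n]$. The function $\mu$ is nonincreasing, since $f''(\beta)$ is the variance of $H$ under $\pi_\beta$. With $c=(a+b)/2$, put
$$\kappa(a,b)=-\ln F(a,b)=f(a)+f(b)-2f(c).$$

Consider a call without an error that returns $b<B$. Since $b+g$ was rejected, $\kappa(a,b+g)\ge0.02$. Moreover $\partial_b\kappa=\mu(c)-\mu(b)\le n$, so $\kappa(a,b)\ge0.01$. In particular $b>a$ and $H$ is not constant, so $\mu>0$.

Let $X=f(a)-f(c)$ and $Y=f(c)-f(b)$. Then $0<(c-a)\mu(b)\le Y\le X\le(c-a)\mu(a)$, and hence
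$$0.01\le\kappa(a,b)=X-Y\le X\ln\frac XY\le\big(f(a)-f(b)\big)\ln\frac{\mu(a)}{\mu(b)}. \tag{4}$$
We also have $0.01\le X\le f(a)-f(\infty)=-\ln\pi_a(H=0)$, which gives
$$\mu(a)\ge\pi_a(H\ge1)\ge1-e^{-0.01}\ge1/101. \tag{5}$$

Suppose that the first $r\ge1$ calls are of this kind, and that they visit $0=\beta_0<\dots<\beta_r$. Sum the square root of (4) over the first $r-1$ calls. The Cauchy–Schwarz inequality, followed by (5) for the $r$-th call, gives
$$\frac{r-1}{10}\le\sqrt{\big(f(0)-f(\beta_{r-1})\big)\ln\frac{\mu(0)}{\mu(\beta_{r-1})}}\le\sqrt{q\ln(101n)} .$$
Any call of another kind ends the process. ∎

### 3.2 General algorithm

Let $T=\lceil16\pi/\varepsilon\rceil$, and let $M$ be the least power of two with $M\ge Tq$. Choose an odd $k=O(\log(\ell DT))$ such that
$$\ell D\,e^{-k/5000}\le0.01\qquad\text{and}\qquad40\,\ell T\,e^{-k/50}\le0.01. \tag{6}$$
Set $Q=\ell k(4D+7+12T)$.

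> **Algorithm 3.** Partition function estimator. If the run is about to exceed $100Q$ reflections, stop and output $0$.
>
> 1. Prepare a *clock* register $M^{-1/2}\sum_{y=0}^{M-1}|y\rangle$ and $3k$ copies of $|\pi_0\rangle$. Set $a=0$.
> 2. While $a<B$:
>    - Compute $b=\mathsf{Next}(a)$ using one of the copies.
>    - Move $k$ copies to $|\pi_b\rangle$.
>    - Apply $U_\alpha$ a total of $T$ times, with $\alpha=y/(2M)$ read coherently from the clock.
>    - Move the other $2k$ copies to $|\pi_b\rangle$, and set $a=b$.
> 3. Measure the energy of one copy. If it is positive, output $0$.
> 4. Otherwise measure the clock in the Fourier basis, obtaining $m$, and output $\widetilde Z=|\Omega|\,e^{-4\pi m/T}$.

**Theorem 5** (Partition function estimator). *Let $H:\Omega\to\{0,\dots,n\}$ and $\varepsilon\in(0,1)$. Assume that each $\pi_\beta$ is stationary for an ergodic reversible Markov chain of spectral gap at least $\delta$. With probability at least $2/3$, the output $\widetilde Z$ of Algorithm 3 satisfies $|\widetilde Z-Z(\infty)|\le\varepsilon Z(\infty)$. In the worst case, the number of quantum walk steps is*
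$$\widetilde O\Big(\big(\sqrt{\log|\Omega|\log n}\,/\varepsilon+\sqrt{\log|\Omega|}\,\log^{3/2}n\big)/\sqrt\delta\Big).$$

*Proof.* If $Z(\infty)=0$, the output is always $0$. Assume from now on that $Z(\infty)\ge1$.

*An ideal run.* We first analyze the algorithm with three changes:

- There is no limit on the number of reflections.
- The run halts and counts as a failure as soon as a test errs.
- Each $U_\alpha$ is replaced by the exact phase $(Z(a)/Z(b))^{i\alpha}$ on the clock, and is still charged $12k$ reflections.

By Lemma 4 there are at most $\ell$ iterations, so by (6) some test errs with probability at most $0.01$. By Lemma 3, an iteration uses on average at most $4kD$ reflections for tests, $3k(1+1/0.96)\le7k$ for moves, and $12kT$ for phases. The expected total is at most $Q$.

The clock is never entangled with the copies. If no test errs, then the phases telescope, whichever schedule was found, and the clock ends in the state
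$$\frac1{\sqrt M}\sum_{y}\Big(\frac{Z(0)}{Z(B)}\Big)^{iTy/(2M)}|y\rangle=\frac1{\sqrt M}\sum_ye^{2\pi i\lambda y/M}|y\rangle,\qquad\lambda=\frac T{4\pi}\ln\frac{Z(0)}{Z(B)}. \tag{7}$$
Here $0\le\lambda\le Tq/(4\pi)\le M-1$. By (3), step 3 outputs $0$ with probability at most $0.01$. By Lemma 7, we have $|m-\lambda|\le1$ with probability at least $0.81$. In that case (3) gives
$$\big|\ln\widetilde Z-\ln Z(\infty)\big|\le\frac{4\pi}T+\frac\varepsilon{100}\le\frac\varepsilon2,$$
so the relative error is at most $\varepsilon$. The ideal run thus succeeds with probability at least $0.79$.

*The actual run.* Restoring the limit of $100Q$ reflections loses at most $0.01$ in success probability, by Markov's inequality.

Next, restore the gates $U_\alpha$ one at a time, from the last to the first. Given the earlier measurement outcomes, the gate being restored acts on a clock state tensored with $|\chi\rangle$, and $F(a,b)\ge0.96$. Proposition 2 applies to each value of $y$, and hence to their superposition. Each replacement therefore changes the success probability by at most $40e^{-k/50}$. There are at most $\ell T$ of them, so by (6) the total loss is at most $0.01$.

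Letting the run continue after a test errs cannot lower the success probability. Finally, implement each reflection by Lemma 6 with $\eta=1/(10^4Q)$, which loses at most $0.01$ more. The success probability is at least $0.76$.

*Complexity.* The algorithm uses $O(Q\log(Q)/\sqrt\delta)$ walk steps. We have $\ell=O(\sqrt{q\log n})$, $T=O(1/\varepsilon)$, $D=O(\log n+\log B)$ and $k=O(\log(\ell DT))$. Hence $Q=\widetilde O\big(\sqrt{q\log n}\,(1/\varepsilon+\log n)\big)$. ∎

### 3.3 Applications

Consider a counting problem on a graph with vertex set $V$, in which $\log|\Omega|$ and $1/\delta$ are $\widetilde O(|V|)$ and $n$ is polynomial in $|V|$. The coloring problem treated in [CH23] has these parameters. Theorem 5 solves it with $\widetilde O(|V|/\varepsilon)$ walk steps, compared with $\widetilde O(|V|^{5/4}/\varepsilon)$ there.

## A Algorithmic primitives

**Lemma 6** (Reflection from a quantum walk; [Sze04], Theorem 6 in [MNRS11]). *Let $\pi$ be the stationary distribution of an ergodic reversible Markov chain of spectral gap at least $\delta$, and let $\eta\in(0,1/2)$. There is a circuit, making $O(\log(1/\eta)/\sqrt\delta)$ controlled calls to the quantum walk and its inverse, that maps $|\phi\rangle|0\rangle$ to within distance $\eta$ of $\big((2|\pi\rangle\langle\pi|-I)|\phi\rangle\big)|0\rangle$ for every unit vector $|\phi\rangle\in\mathbb C^\Omega$.*

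**Lemma 7** (Fourier measurement; Theorem 11 in [BHMT02]). *Let $\lambda\in[0,M-1]$. Applying the inverse Fourier transform to $M^{-1/2}\sum_{y=0}^{M-1}e^{2\pi i\lambda y/M}|y\rangle$ and measuring gives $\lfloor\lambda\rfloor$ or $\lceil\lambda\rceil$ with probability at least $8/\pi^2>0.81$.*

## B Temperatures in superposition

Suppose now that a walk step can read $\beta$ from a quantum register. This is stronger access than Theorem 5 uses (see [WSS26] for the distinction). It is available when a single circuit implements the walk with $\beta$ as an input. In this model the state (7) can be prepared as a geometric phase, from one Gibbs state and with no intermediate measurement.

Traversing a path of states by reflections goes back to [BKS10]. We use the catalyst argument of [BJY24], with gates arranged as in [CGWZ26]. Catalysts were applied to annealing along a schedule in [CAG26].

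**Proposition 8** (Parallel transport). *Let $\psi(s)$, $s\in[0,1]$, be a twice continuously differentiable path of unit vectors with $\langle\psi|\psi'\rangle=0$, $\|\psi''\|\le C$ and $\int_0^1\|\psi'\|^2\le L^2$, where $L\ge1$. For $\eta\in(0,1)$, let $K=\lceil32L/\eta^2\rceil$ and $N=\lceil L+C\sqrt K/\eta\rceil$. Let $P_j$ be the reflection through $\psi\big(\frac{j-1/2}N\big)$, and let $P_0=I$. There is a circuit, depending only on $L,C,\eta$, that makes $K$ controlled calls to $P=\sum_{j=0}^N|j\rangle\langle j|\otimes P_j$ and maps $|0\rangle\psi(0)$ to within distance $\eta$ of $|0\rangle\psi(1)$.*

*Proof.* Put $\psi_j=\psi(j/N)$, $\sigma=\sqrt{L/N}$ and $c=\sqrt{1-\sigma^2}$. Define
$$v_j=\frac{\psi_j-c\,\psi_{j-1}}\sigma,\qquad \hat v_j=\frac{\psi_{j-1}-c\,\psi_j}\sigma,\qquad v=\sum_{j=1}^N|j\rangle v_j .$$
Since $1-c\le\sigma^2$ and $\sum_j\|\psi_j-\psi_{j-1}\|^2\le L^2/N$, we have
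$$\|v\|^2=\sum_j\frac{(1-c)^2+c\,\|\psi_j-\psi_{j-1}\|^2}{\sigma^2}\le2L .$$

Let $V_j$ act as $\left(\begin{smallmatrix}c&\sigma\\ \sigma&-c\end{smallmatrix}\right)$ on the labels $|0\rangle,|j\rangle$. It maps $|0\rangle\psi_{j-1}+|j\rangle v_j$ to $|0\rangle\psi_j+|j\rangle\hat v_j$. At the midpoint $s=(j-1/2)/N$, the reflection $P_j$ fixes $\psi$ and negates $\psi'$. By Taylor's theorem it exchanges $\psi_{j-1}$ and $\psi_j$ up to an error $C/(4N^2)$, so $\|P_j\hat v_j-v_j\|\le C/(2N^2\sigma)$. These errors lie on different labels, so $S=PV_N\cdots V_1$ satisfies
$$\big\|S(|0\rangle\psi_0+v)-(|0\rangle\psi_N+v)\big\|\le\frac{\sqrt N\,C}{2N^2\sigma}\le\frac C{2N}.$$

The circuit spreads the input uniformly over $K$ new labels. It applies $S$ once for each new label, with that label in the role of $0$, and then undoes the spreading. If $v/\sqrt K$ were added to the input, the output would be within $\sqrt K\,C/(2N)\le\eta/2$ of $|0\rangle\psi_N+v/\sqrt K$. Removing this vector from both sides costs at most $2\|v\|/\sqrt K\le\eta/2$. ∎

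**Theorem 9** (Estimation without a schedule). *If the walk can be controlled on $\beta$, the guarantee of Theorem 5 is achieved with $\widetilde O\big(\sqrt{\log|\Omega|\log n}/(\varepsilon\sqrt\delta)\big)$ walk steps.*

*Proof.* Keep $B,T,M$ and $f,\mu$ from Section 3. We finish with steps 3 and 4 of Algorithm 3, so we may again assume $Z(\infty)\ge1$. Let $\Lambda=\ln(1+nB)$. For $t=Ty/(2M)$, consider the path
$$\psi(s)=\Big(\frac{Z(0)}{Z(\beta)}\Big)^{it}e^{-it\beta H}|\pi_\beta\rangle,\qquad\beta=\beta(s)=\frac{e^{\Lambda s}-1}n .$$
The reflection through $\psi(s)$ is $e^{-it\beta H}R_\beta\,e^{it\beta H}$, so $P$ costs one reflection controlled on $\beta$.

The derivative $\psi'=\beta'\,(\frac12+it)(\mu(\beta)-H)\psi$ is orthogonal to $\psi$, and differentiating again gives $\|\psi''\|\le3T^2\Lambda^2e^{2\Lambda}$. Since $\beta'=\Lambda(\beta+1/n)$, integration by parts yields
$$\int_0^1\|\psi'\|^2ds\le T^2\Lambda\int_0^B\Big(\beta+\frac1n\Big)f''(\beta)\,d\beta\le T^2\Lambda\Big(\frac{\mu(0)}n+f(0)-f(B)\Big)\le T^2\Lambda(1+q).$$

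Apply Proposition 8 to $\psi(0)=|\pi_0\rangle$ with $L=T\sqrt{\Lambda(1+q)}$ and $\eta=0.01$, reading $t$ from a clock in uniform superposition. Then apply $e^{itBH}$. Up to distance $0.01$, this leaves the clock in the state (7) and the other register in $|\pi_B\rangle$. It uses $O(L)$ reflections, which we implement by Lemma 6 with total error $0.01$. By the analysis following (7), the estimate is correct with probability at least $0.78$. ∎
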